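\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\Bad}{\mathbb B_{\mathrm{ad}}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\title{Optimality conditions for a magnetically controlled\\
Vlasov--Poisson plasma\\ without linearizing the state equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
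A collisionless plasma can be steered by an external magnetic field.
Bartsch, Knopf, Scheurer and Weber posed this task as an optimal control
problem for the two-species Vlasov--Poisson system, with box constraints on
the derivatives of the field. We give a short, self-contained proof of their
existence theorem, their adjoint formula for the gradient, and their
variational inequality. As in their work, the initial data are $C^1$ with
compact support, the fields are Lipschitz, and the time horizon is such that
the plasma stays in a fixed bounded region for every field. All short horizons
qualify, also in three space dimensions. The proof pairs the adjoint state
with the difference of two nonlinear solutions, so the control-to-state
operator is never differentiated. We obtain the elliptic form of the
optimality condition when the constraints are inactive by a uniform margin.
A counterexample shows that strict inequality almost everywhere, the
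hypothesis in the original statement, is not sufficient for this last
assertion.
\end{abstract}

\noindent\textbf{Key words.} Vlasov--Poisson system, optimal control,
external magnetic field, adjoint method, increment formula.

\smallskip
\noindent\textbf{AMS subject classifications.} 49K20, 49J20, 35Q83.

\section{Introduction}

In a fusion device, magnetic fields have to keep a hot plasma away from the
wall. One way to design such a field is to minimize a cost that measures how
far the particles stray from a desired region. Descent methods need the
gradient of this cost, and this paper is concerned with its rigorous
derivation.

The ions and electrons are described by densities $f^+$ and $f^-$, which
depend on time $t$ and on $z=(x,v)\in\RR^{d_x}\times\RR^{d_v}=\RR^D$. We allow
\[
  d=(d_x,d_v)\in\{(1,2),\,(2,2),\,(2,3),\,(3,3)\}.
\]
Vectors in $\RR^{d_x}$ and $\RR^{d_v}$ are regarded as vectors in $\RR^3$ by
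appending zeros. The magnetic field $B(t,x)$ has $d_B=3$ components if
$d_v=3$. If $d_v=2$, then $d_B=1$ and the scalar $B$ is identified with
$Be_3$. Given nonzero scaling constants $\mu_x^\pm,\mu_v^\pm$, and with
$\mu^\pm\coloneqq\mu_x^\pm\mu_v^\pm$, the Vlasov--Poisson system is
\begin{equation}\label{VP}
  \partial_tf^\pm+\mu_x^\pm v\cdot\partial_xf^\pm
  +(\mu_v^\pm E_f+\mu^\pm v\times B)\cdot\partial_vf^\pm=0,
  \qquad f^\pm(0)=\mathring f^\pm .
\end{equation}
The electric field is $E_f=K*\rho_f$, where
\[
  \rho_f=\int(f^+-f^-)\dd v,\qquad
  K(x)=\begin{cases}
    \mathbf 1_{(0,\infty)}(x)&\text{if }d_x=1,\\[.5ex]
    |\mathbb S^{d_x-1}|^{-1}\,x/|x|^{d_x}&\text{if }d_x\in\{2,3\}.
  \end{cases}
\]

For $B=0$, the local theory of classical solutions goes back to
Kurth~\cite{Kurth} and Batt~\cite{Batt}; Rein~\cite{Rein} surveys it together
with the global theory. Optimal control by a magnetic field was analyzed by
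Knopf~\cite{Knopf,KnopfII}, for $C^2$ data and fields with two weak spatial
derivatives, and by Knopf \& Weber~\cite{KW} for fields generated by coils.
Bartsch, Knopf, Scheurer \& Weber~\cite{BKSW} treated $C^1$ data and Lipschitz
fields for $d\ne(3,3)$, with a cost that is linear in $f$. Their main analytic
results are the existence of a minimizer and the first-order optimality
conditions \cite[Theorems~3.12 and~3.13]{BKSW}. Recently, Albi, Dimarco,
Ferrarese \& Pareschi~\cite{ADFP} derived an optimality system for a related
confinement problem, assuming that all functions involved are sufficiently
regular.

The proof in \cite{BKSW} first shows that $B\mapsto f_B$ is differentiable.
This requires solving a linearized system and a system for the remainder. The
remainder is then estimated in $H^{-1}$ through a Poisson problem in phase
space, following Robert~\cite{Robert}. The states are obtained as limits of
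classical solutions, and the solution theory for the nonlinear and linear
equations is largely taken from earlier papers.

In the present paper, all of these steps are dispensed with or replaced by a
direct argument. We apply the Vlasov operator of the field $B+H$ to the product
of the adjoint state and $f_{B+H}-f_B$, and integrate. Two nonlocal terms
cancel. What remains is the asserted derivative plus one explicit term, which
is $O(\|H\|_{L^2}^2)$ by the basic $L^2$ stability estimate. The same estimate
gives the contraction that constructs the state and the continuity that yields
a minimizer. Only textbook analysis is used. The time horizon can be chosen
independently of $B$ also for $d=(3,3)$, a case left aside in
\cite[Remark~3.2]{BKSW}; the global growth bound asked for there is neither
needed nor proved.

One assertion of \cite[Theorem~3.13]{BKSW} needs a correction. It says that a
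local minimizer solves an elliptic Neumann problem if the box constraints hold
strictly almost everywhere. Read literally, this is false
(Proposition~\ref{prop:counter}). We prove it when the constraints hold with a
uniform margin, which is exactly the property used in \cite{BKSW}. The other
assertions of the two theorems are proved without additional hypotheses.

Several ideas below are known. Differentiating a cost when the state is only
known to depend Lipschitz continuously on the parameter is the principle of
Ito, Kunisch \& Peichl~\cite{IKP} in shape optimization. Increment formulas
based on duality are classical in control theory; for nonlocal continuity
equations with regular vector fields, see Chertovskih, Pogodaev \&
Staritsyn~\cite{CPS} and Pogodaev \& Staritsyn~\cite{PS}. Our $L^2$ estimate is
the computation of \cite[Lemma~3.4]{BKSW}, in which we exploit that only one of
the two solutions enters the constant. The logarithmic field estimate is the
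usual tool for classical solutions \cite{Batt,Rein}. The integral equation for
the adjoint state, and the integration by parts that keeps its source
Lipschitz, are adapted from \cite[Section~2]{KnopfII}. We prove each of these
ingredients in the form needed.

Section~\ref{sec:prelim} collects the elementary tools.
Section~\ref{sec:analysis} treats the state equation, the existence of an
optimal control and, in Theorem~\ref{thm:main}, the optimality conditions.
Section~\ref{sec:counter} contains the counterexample.

\section{Notation and preliminaries}\label{sec:prelim}

Let $U=U_x\times U_v\subset\Omega=\Omega_x\times\Omega_v$ be products of open
balls centered at the origin; $U=\Omega$ is permitted. The controls are defined
on $\Omega_x$, and $U$ will contain the plasma. We fix
$0\le\mathring f^\pm\in C_c^1(U)$ and put
$m\coloneqq\max_\pm\|\mathring f^\pm\|_\infty$. For $T>0$, let
\[
  Q\coloneqq(0,T)\times\Omega_x,\qquad U_T\coloneqq(0,T)\times U,\qquad
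  \cW\coloneqq W^{1,\infty}(Q;\RR^{d_B}).
\]
For a pair $h=(h^-,h^+)$ we write
$\|h\|_2^2=\sum_\pm\|h^\pm\|_{L^2(U)}^2$, and we omit the superscript $\pm$ in
formulas that hold for each species. The Lipschitz constant of $u$ at a fixed
time is $\Lip u(t)$. Constants $C$ depend only on the fixed data, and constants
$C_B$ may also depend on $B$. For a vector field $w$, we set
$K*w\coloneqq\sum_iK_i*w_i$.

\begin{lemma}[The Coulomb kernel]\label{lem:K}
Let $\varrho\in L^2(\RR^{d_x})$ and $w\in L^2(\RR^{d_x};\RR^{d_x})$ vanish
outside $U_x$. With $C$ depending only on $U_x$, we have:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\|K*\varrho\|_{L^2(U_x)}\le C\|\varrho\|_{L^2}$ and
  $\|K*\varrho\|_\infty\le C\|\varrho\|_\infty$.
\item If $\varrho$ is Lipschitz and $0<\varepsilon\le1$, then
  $\Lip(K*\varrho)\le C\varepsilon\Lip\varrho
   +C(1+|\ln\varepsilon|)\|\varrho\|_\infty$.
\item If $\int\varrho\dd x=0$, then
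  $\int\big(\varrho\,(K*w)+w\cdot(K*\varrho)\big)\dd x=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel is integrable on the unit ball and bounded outside it, so (a)
follows from Young's inequality. If $d_x=1$, then $(K*\varrho)'=\varrho$, which
gives (b). Otherwise let
$K_\varepsilon(x)=|\mathbb S^{d_x-1}|^{-1}x/\max\{|x|,\varepsilon\}^{d_x}$.
Then $\|K-K_\varepsilon\|_{L^1}\le\varepsilon$, and the integral of
$|DK_\varepsilon|\le C\max\{|x|,\varepsilon\}^{-d_x}$ over any translate of
$U_x$ is at most $C(1+|\ln\varepsilon|)$. Hence (b) follows from
\[
  \partial_i(K*\varrho)=(K-K_\varepsilon)*\partial_i\varrho
  +(\partial_iK_\varepsilon)*\varrho .
\]
Finally, $K(x)+K(-x)$ is constant almost everywhere, so (c) follows from
Fubini's theorem.
\end{proof}

For $B\in\cW$ and a bounded measurable pair $h$ that vanishes for $z\notin U$,
we define on $U_T$
\[
  F^\pm[h,B]\coloneqq\mu_v^\pm E_h+\mu^\pm v\times B,\qquad
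  L^\pm[h,B]\coloneqq\partial_t+\mu_x^\pm v\cdot\partial_x
  +F^\pm[h,B]\cdot\partial_v .
\]
The force $F[h,B]$ is linear in $(h,B)$, and Lemma~\ref{lem:K}(a) gives
\begin{equation}\label{force}
  \|F[h,B](t)\|_2\le C\big(\|h(t)\|_2+\|B(t)\|_{L^2(\Omega_x)}\big).
\end{equation}
It is also affine and divergence free in $v$. Integration by parts in $x$ and
in $v$ therefore shows that every $u\in H^1(U_T)$ vanishing on
$(0,T)\times\partial U$ satisfies
\begin{equation}\label{balance}
  \int_Uu(t)\dd z-\int_Uu(0)\dd z=\int_0^t\!\!\int_UL[h,B]u\dd z\dd s,
  \qquad 0\le t\le T.
\end{equation}

The next two facts are needed only to construct the state and the adjoint
state.

\smallskip\noindent\emph{Characteristics.}
Suppose that $h$ is also continuous and that $\Lip h(t)$ is bounded. Let $P$ be
the nearest-point projection of $\RR^D$ onto $\overline U$, and let
$A^\pm(t,z)$ be the value at $(t,Pz)$ of the vector field
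$\big(\mu_x^\pm(v_1,\dots,v_{d_x}),F^\pm[h,B]\big)$. By Lemma~\ref{lem:K}, $A$
is bounded, continuous and uniformly Lipschitz in $z$. Its flow
$Z=(X,V)(s,t,z)$, with $Z(t,t,z)=z$, is thus Lipschitz in all variables, and
\begin{equation}\label{flow}
  \Lip Z(0,t,\cdot)\le\exp\Big(C_B\int_0^t\big(1+\Lip E_h(s)\big)\dd s\Big)
\end{equation}
by Gronwall's lemma. If $u$ is Lipschitz, then at every point of $U_T$ where it
is differentiable,
\begin{equation}\label{chain}
  L[h,B]u(t,z)=\frac{\mathrm d}{\mathrm ds}\Big|_{s=t}u\big(s,Z(s,t,z)\big).
\end{equation}

\smallskip\noindent\emph{Fixed points.}
Let $M$ be a nonempty set of functions from $[0,T]$ to a normed space, complete
for the supremum norm. Suppose that $S\colon M\to M$ satisfies
\begin{equation}\label{volterra}
  \|S\tilde u(t)-Su(t)\|^2\le c_0\int_0^t\|\tilde u(s)-u(s)\|^2\dd s
\end{equation}
for some $c_0$, or the same inequality with $\int_t^T$. Then $S^n$ has
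Lipschitz constant at most $((c_0T)^n/n!)^{1/2}$, so $S$ has a fixed point.

\section{Analysis of the optimal control problem}\label{sec:analysis}

A \emph{state} for $B\in\cW$ is a pair
$f\in W^{1,\infty}((0,T)\times\RR^D)^2$ that vanishes for $z\notin U$ and
solves \eqref{VP}; that is, $f(0)=\mathring f$ and $L[f,B]f=0$ a.e.\ in $U_T$.

\subsection{Well-posedness for Lipschitz magnetic fields}

\begin{lemma}[Difference of two solutions]\label{lem:diff}
Let $B,H\in\cW$. Let $h,\tilde h$ be bounded measurable pairs and $f,\tilde f$
Lipschitz pairs, all vanishing for $z\notin U$, such that
\[
  L[h,B]f=0,\qquad L[\tilde h,B+H]\tilde f=0,\qquad f(0)=\tilde f(0).
\]
Then $g\coloneqq\tilde f-f$ satisfies
\begin{gather}
  L[\tilde h,B+H]\,g=-F[\tilde h-h,H]\cdot\partial_vf,\label{diff}\\
  \|g(t)\|_2^2\le C\|\partial_vf\|_\infty^2\int_0^t
  \big(\|\tilde h(s)-h(s)\|_2^2+\|H(s)\|_{L^2(\Omega_x)}^2\big)\dd s.
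  \label{energy}
\end{gather}
\end{lemma}

\begin{proof}
Put $F=F[\tilde h-h,H]$. Then $L[\tilde h,B+H]=L[h,B]+F\cdot\partial_v$, which
gives \eqref{diff}. By \eqref{balance} with $u=(g^\pm)^2$,
\[
  \|g(t)\|_2^2
  =-2\sum_\pm\int_0^t\!\!\int_Ug^\pm F^\pm\cdot\partial_vf^\pm\dd z\dd s
  \le\int_0^t\big(\|g\|_2^2+\|\partial_vf\|_\infty^2\|F\|_2^2\big)\dd s.
\]
Now \eqref{force} and Gronwall's lemma give \eqref{energy}.
\end{proof}

\begin{theorem}[Existence of states]\label{thm:state}
There is $T_0>0$, depending only on $\mathring f$, $U$, $d$ and the scaling
constants, such that for $T\le T_0$ every $B\in\cW$ has a state.
\end{theorem}

\begin{proof}
Let $\Lambda(t)=\exp(ce^{ct})$, with $c\ge1$ to be chosen. Let $M$ consist of
the continuous pairs $h$ on $[0,T]\times\RR^D$ such that
\[
  h=0\ \text{ for }z\notin U,\qquad |h^\pm|\le m,\qquad
  \Lip h^\pm(t)\le\Lambda(t).
\]
This set is complete for the norm $\sup_t\|h(t)\|_2$, because Cauchy sequences
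converge uniformly by the elementary inequality
$\|u\|_\infty^{D+2}\le C(\Lip u)^D\|u\|_{L^2(\RR^D)}^2$. For $h\in M$, with $Z$
the flow belonging to $(h,B)$, set
\[
  (Sh)^\pm(t,z)\coloneqq\mathring f^\pm\big(Z^\pm(0,t,z)\big).
\]
Then $Sh$ is Lipschitz and bounded by $m$, and $L[h,B]Sh=0$ by \eqref{chain}.

\emph{Support.} Since $v\cdot(v\times B)=0$, a characteristic satisfies
\[
  \frac{\mathrm d}{\mathrm ds}|X|^2=2\mu_xX\cdot V,\qquad
  \frac{\mathrm d}{\mathrm ds}|V|^2=2\mu_vV\cdot E_h(s,X)
\]
while it lies in $U$. By Lemma~\ref{lem:K}(a), the right-hand sides are bounded
in terms of $m$, $U$ and the scaling constants. As $\supp\mathring f^\pm$ is
compact in $U$, there is $T_0>0$, independent of $B$, $h$ and $c$, such that
characteristics starting in $\supp\mathring f^\pm$ stay in $U$ up to time
$T_0$. For $T\le T_0$, the pair $Sh$ therefore vanishes outside $U$.

\emph{Lipschitz bound.} Lemma~\ref{lem:K}(b) with $\varepsilon=1/\Lambda(t)$
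gives $1+\Lip E_h(t)\le Cce^{ct}$. By \eqref{flow},
\[
  \Lip(Sh)^\pm(t)\le\Lip\mathring f^\pm\cdot\exp(C_Be^{ct}),
\]
with $C_B$ independent of $h$ and $c$. This is at most $\Lambda(t)$ if we choose
$c=1+C_B+\max_\pm\ln(1+\Lip\mathring f^\pm)$.

Thus $S$ maps $M$ into itself. As $|\partial_v(Sh)^\pm|\le\Lambda(T)$, estimate
\eqref{energy} with $H=0$ yields \eqref{volterra}. The fixed point of $S$ is a
state.
\end{proof}

\subsection{The control-to-state operator}

\begin{corollary}[Conservation and stability]\label{cor:state}
A field $B\in\cW$ has at most one state, denoted by $f_B$. It satisfies
\begin{equation}\label{conserve}
  |f_B^\pm|\le m,\qquad \int_Uf_B^\pm(t)\dd z=\int_U\mathring f^\pm\dd z .
\end{equation}
If $B$ and $B+H$ have states, then, with $C_B$ independent of $H$,
\begin{equation}\label{stab}
  \sup_{0\le t\le T}\|f_{B+H}(t)-f_B(t)\|_2\le C_B\|H\|_{L^2(Q)} .
\end{equation}
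\end{corollary}

\begin{proof}
Apply Gronwall's lemma to \eqref{energy} with $h=f$ and $\tilde h=\tilde f$.
This gives \eqref{stab} and, for $H=0$, uniqueness. For \eqref{conserve}, use
\eqref{balance} with $u=\max\{|f_B^\pm|-m,0\}^2$ and with $u=f_B^\pm$.
\end{proof}

\subsection{Admissible controls and formulation of the problem}

We use the control problem of \cite{BKSW}. For $\kappa_t,\kappa_x>0$, the space
$\cV\coloneqq H^1(Q;\RR^{d_B})$ carries the inner product
\[
  (B,H)_\cV\coloneqq(B,H)_{L^2(Q)}+\kappa_t(\partial_tB,\partial_tH)_{L^2(Q)}
  +\kappa_x(D_xB,D_xH)_{L^2(Q)} .
\]
Write $\partial_0=\partial_t$ and $\partial_i=\partial_{x_i}$. Given
$a_{ij},b_{ij}\in L^\infty(Q)$ with $a_{ij}\le0\le b_{ij}$, where
$0\le i\le d_x$ and $1\le j\le d_B$, put
\[
  \Bad\coloneqq\{B\in\cV:\ a_{ij}\le\partial_iB_j\le b_{ij}
  \text{ a.e.\ in $Q$ for all }i,j\}.
\]
This set contains $0$ and is closed and convex in $\cV$. Since $Q$ is bounded
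and convex, $\Bad\subset\cW$ and $\cW$ is dense in $\cV$. For $\alpha>0$ and
weights $\theta^\pm,\varphi^\pm$, the problem is to minimize over $\Bad$ the
reduced cost
\begin{equation}\label{cost}
  \widetilde J(B)\coloneqq\ell(f_B)+\frac\alpha2\|B\|_\cV^2,\qquad
  \ell(f)\coloneqq\sum_\pm\Big(\int_{U_T}\theta^\pm f^\pm\dd z\dd t
  +\int_U\varphi^\pm f^\pm(T)\dd z\Big).
\end{equation}

\begin{assumption}\label{ass}
The horizon $T$ is such that every $B\in\cW$ has a state. The weights
$\theta^\pm$ and $\varphi^\pm$ are Lipschitz on $[0,T]\times\overline U$ and on
$\overline U$, respectively.
\end{assumption}

By Theorem~\ref{thm:state}, the first condition holds for all $T\le T_0$. The
assumption covers the setting of \cite{BKSW}. There $T$ is chosen so that the
supports stay in a compact subset of $\Omega$ that does not depend on $B$, and
the weights are $C^1$ on $[0,T]\times\Omega$ and on $\Omega$. It suffices to
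take $U$ containing that compact set, with $\overline U\subset\Omega$. The
further hypotheses of \cite{BKSW}, such as charge neutrality and local
convexity of the weights, are not needed.

\subsection{Existence of an optimal control}

\begin{theorem}[Existence of a minimizer]\label{thm:min}
Under Assumption~\ref{ass}, $\widetilde J$ attains its minimum on $\Bad$.
\end{theorem}

\begin{proof}
By \eqref{conserve}, $|\ell(f_B)|\le C$, so a minimizing sequence $(B_k)$ is
bounded in $\cV$. A subsequence converges to some $B\in\Bad$, weakly in $\cV$
and, by Rellich's theorem, strongly in $L^2(Q)$. Estimate \eqref{stab}, applied
at the limit $B$ with $H=B_k-B$, gives $\ell(f_{B_k})\to\ell(f_B)$. Hence
$\widetilde J(B)\le\liminf_k\widetilde J(B_k)$.
\end{proof}

\subsection{First-order necessary optimality conditions}

An \emph{adjoint state} for $B\in\cW$ is any pair $\lambda\in H^1(U_T)^2$ with
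\begin{equation}\label{adj}
  L^\pm[f_B,B]\lambda^\pm=\theta^\pm\mp K*w_\lambda\ \text{ a.e.\ in }U_T,
  \qquad \lambda^\pm(T)=-\varphi^\pm\ \text{ in }U,
\end{equation}
where
\[
  w_\lambda\coloneqq\sum_\pm\mu_v^\pm\int\lambda^\pm\partial_vf_B^\pm\dd v .
\]
Products with $\partial_vf_B$ are understood to be zero outside $U$. In the
notation of \cite{BKSW}, $-K*w=\nabla_x\cdot(-\Delta_x)^{-1}w$, and \eqref{adj}
is the adjoint system of that paper restricted to $U$, where its cutoff
function equals one. In particular, the strong solution $\lambda_B$ used there
restricts to an adjoint state. We prescribe no data on $\partial U$ and do not
need adjoint states to be unique.

\begin{proposition}[Existence of an adjoint state]\label{prop:adj}
Under Assumption~\ref{ass}, every $B\in\cW$ has a Lipschitz adjoint state.
\end{proposition}

\begin{proof}
Write $f=f_B$, and let $Z$ be the flow belonging to $(f,B)$. Let $M$ be the
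Banach space of continuous pairs $\lambda$ on $[0,T]\times\RR^D$ with
$\sup_t\|\lambda(t)\|_{W^{1,\infty}}<\infty$. For $\lambda\in M$, $y=(t,x)$ and
$y'=(t',x')$, an integration by parts in $v$ gives
\begin{align*}
  w_\lambda(y)-w_\lambda(y')=\sum_\pm\mu_v^\pm\int_{U_v}\Big[
  &\big(\lambda^\pm(y,v)-\lambda^\pm(y',v)\big)\,\partial_vf^\pm(y,v)\\
  &-\big(f^\pm(y,v)-f^\pm(y',v)\big)\,\partial_v\lambda^\pm(y',v)\Big]\dd v .
\end{align*}
So $w_\lambda$ is continuous and
$\|w_\lambda(t)\|_{W^{1,\infty}}\le C_B\|\lambda(t)\|_{W^{1,\infty}}$. By
Lemma~\ref{lem:K}(a) and (b) with $\varepsilon=1$, the same holds for
$K*w_\lambda$. Put
$\Phi_\lambda^\pm(t,z)=\theta^\pm(t,Pz)\mp(K*w_\lambda)(t,x)$ and
\[
  (S\lambda)^\pm(t,z)\coloneqq-\varphi^\pm\big(PZ^\pm(T,t,z)\big)
  -\int_t^T\Phi_\lambda^\pm\big(s,Z^\pm(s,t,z)\big)\dd s .
\]
Since $Z$ is Lipschitz, $S\lambda$ is bounded and Lipschitz in $(t,z)$. Since
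$w_\lambda$ is linear in $\lambda$,
\[
  \|S\tilde\lambda(t)-S\lambda(t)\|_{W^{1,\infty}}
  \le C_B\int_t^T\|\tilde\lambda(s)-\lambda(s)\|_{W^{1,\infty}}\dd s .
\]
This implies the backward form of \eqref{volterra}, so $S$ has a fixed point
$\lambda$. By the flow property,
$\frac{\mathrm d}{\mathrm ds}\lambda(s,Z(s,t,z))=\Phi_\lambda(s,Z(s,t,z))$, and
\eqref{chain} yields \eqref{adj}.
\end{proof}

\begin{theorem}[Gradient and optimality conditions]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $B\in\cW$, and let $\lambda$ be any adjoint state for $B$. Then
\[
  \cG(B)\coloneqq-\sum_\pm\mu^\pm\int(v\times\partial_vf_B^\pm)\,\lambda^\pm\dd v
  \ \in L^2(Q;\RR^{d_B})
\]
does not depend on the choice of $\lambda$, and for all $H\in\cW$,
\begin{equation}\label{taylor}
  \big|\ell(f_{B+H})-\ell(f_B)-(\cG(B),H)_{L^2(Q)}\big|
  \le C_B\|H\|_{L^2(Q)}^2 .
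\end{equation}
In particular, $\widetilde J$ is Fr\'echet differentiable on $\cW$ with respect
to the norm of $\cV$. Its derivative, extended to $\cV$ by continuity, is
\begin{equation}\label{grad}
  \widetilde J'(B)[H]=\alpha(B,H)_\cV+(\cG(B),H)_{L^2(Q)},\qquad H\in\cV .
\end{equation}
\item If $B^*$ is a local minimizer of $\widetilde J$ on $\Bad$ with respect to
the norm of $\cV$, then
\[
  \alpha(B^*,B-B^*)_\cV+(\cG(B^*),B-B^*)_{L^2(Q)}\ge0
  \qquad\text{for all }B\in\Bad .
\]
\item Suppose in addition that, for some $\varepsilon>0$,
\begin{equation}\label{margin}
  a_{ij}+\varepsilon\le\partial_iB_j^*\le b_{ij}-\varepsilon
  \quad\text{a.e.\ in $Q$ for all }i,j .
\end{equation}
Then, with $\mathbf K=\operatorname{diag}(\kappa_t,\kappa_x,\dots,\kappa_x)$
and the outer normal $\mathbf n$, each $B_j^*$ is the weak solution of
\begin{equation}\label{bvp}
\begin{aligned}
  -\alpha\operatorname{div}_{(t,x)}(\mathbf K\nabla_{(t,x)}B_j^*)+\alpha B_j^*
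  &=-[\cG(B^*)]_j&&\text{in }Q,\\
  (\mathbf K\nabla_{(t,x)}B_j^*)\cdot\mathbf n&=0&&\text{on }\partial Q .
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $H\in\cW$, put $f=f_B$, $g=f_{B+H}-f_B$, $F=F[g,H]$ and
\[
  \widetilde L\coloneqq L[f_{B+H},B+H]=L[f,B]+F\cdot\partial_v .
\]
By \eqref{diff}, \eqref{adj} and the product rule,
\[
  \widetilde L^\pm(\lambda^\pm g^\pm)
  =g^\pm\big(\theta^\pm\mp K*w_\lambda+F^\pm\cdot\partial_v\lambda^\pm\big)
  -\lambda^\pm\big(\mu_v^\pm E_g+\mu^\pm v\times H\big)\cdot\partial_vf^\pm .
\]
Insert this in \eqref{balance} with $t=T$ and sum over the species. Since
$g(0)=0$, $\lambda(T)=-\varphi$ and
$(v\times H)\cdot\partial_vf=-H\cdot(v\times\partial_vf)$, we obtain
\[
  \ell(g)=(\cG(B),H)_{L^2(Q)}
  +\int_Q\big(\rho_g\,(K*w_\lambda)+w_\lambda\cdot E_g\big)\dd x\dd t
  -\sum_\pm\int_{U_T}g^\pm F^\pm\cdot\partial_v\lambda^\pm\dd z\dd t .
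\]
By \eqref{conserve}, $\int\rho_g(t)\dd x=0$, so the middle term vanishes by
Lemma~\ref{lem:K}(c). By \eqref{stab} and \eqref{force}, the norms of $g^\pm$
and $F^\pm$ in $L^2(U_T)$ are at most $C_B\|H\|_{L^2(Q)}$. Hence
\begin{equation}\label{rest}
  \big|\ell(g)-(\cG(B),H)_{L^2(Q)}\big|
  \le C_B\|H\|_{L^2(Q)}\sum_\pm\|g^\pm\partial_v\lambda^\pm\|_{L^2(U_T)} .
\end{equation}
For the Lipschitz adjoint state of Proposition~\ref{prop:adj}, this proves
\eqref{taylor}.

For an arbitrary adjoint state, the sum in \eqref{rest} still tends to zero as
$\|H\|_{L^2(Q)}\to0$. This follows by dominated convergence, since
$|g^\pm|\le2m$ and $g^\pm\to0$ in measure. Thus every adjoint state represents
the derivative of $B\mapsto\ell(f_B)$, and as $\cW$ is dense in $L^2$, they all
give the same $\cG(B)$. Expanding $\frac\alpha2\|B+H\|_\cV^2$ yields
\eqref{grad}.

(b) The field $B^*+s(B-B^*)$ is admissible for $0\le s\le1$. So the right
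derivative of its cost at $s=0$ is nonnegative, and it is given by
\eqref{grad}.

(c) By \eqref{margin}, $B^*\pm sH\in\Bad$ for every $H\in\cW$ and all small
$s>0$. Hence (b) shows that $\widetilde J'(B^*)$ vanishes on $\cW$, and by
density on $\cV$. This is the weak form of \eqref{bvp}.
\end{proof}

\begin{remark}
The derivation of \eqref{bvp} in \cite{BKSW} uses that $B^*$ can be varied in
every direction within $\Bad$. For Lipschitz directions, this property is
equivalent to \eqref{margin}: to recover \eqref{margin}, take the directions
$\pm te_j$ and $\pm x_ie_j$. The hypothesis stated in \cite{BKSW} is weaker,
namely
\begin{equation}\label{ae}
  a_{ij}<\partial_iB_j^*<b_{ij}\quad\text{a.e.\ in $Q$ for all }i,j .
\end{equation}
\end{remark}

\section{A counterexample without the uniform margin}\label{sec:counter}

This section is not used in the proofs above. It shows that \eqref{margin}
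cannot be replaced by \eqref{ae} for general bounds in $L^\infty(Q)$. The
bounds are built from a function that vanishes on the rationals but is positive
almost everywhere, a familiar device in the theory of weighted Sobolev spaces
(cf.~\cite{DMS}).

\begin{proposition}\label{prop:counter}
For each $d$ there are initial data, weights and bounds satisfying the
hypotheses of \cite{BKSW} on these data such that, for all sufficiently small
$T$, every minimizer of $\widetilde J$ on $\Bad$ satisfies \eqref{ae} but is
not a weak solution of \eqref{bvp}.
\end{proposition}

\begin{proof}
\emph{The bounds.} Enumerate the rationals as $(q_k)$ and put
\[
  \beta(s)\coloneqq\inf_k\min\{1,2^k|s-q_k|\}.
\]
By the Borel--Cantelli lemma, almost every $s$ is irrational and satisfies
$|s-q_k|\ge2^{-k}$ for all but finitely many $k$. So $\beta>0$ a.e. Let
\[
  b_{0j}(t,x)=\beta(x_1),\qquad b_{ij}(t,x)=\beta(t)\ \text{ for }i\ge1,
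  \qquad a_{ij}=-b_{ij}.
\]
If $B\in\Bad$, then for every $k$,
\[
  |B_j(t,x)-B_j(t',x)|\le 2^kT|x_1-q_k|,\qquad
  |B_j(t,x)-B_j(t,x')|\le 2^kC|t-q_k|.
\]
These inequalities hold almost everywhere by integration, and everywhere by
continuity. Thus $B(\cdot,x)$ is constant for rational $x_1$, and $B(t,\cdot)$
is constant for rational $t$. By continuity, $B$ is constant. In particular,
every admissible field satisfies \eqref{ae}.

\emph{The data.} Take $\overline U\subset\Omega$, and let
$\mathring f^+=\mathring f^-\not\equiv0$ be supported in $U\cap\{v_1>0\}$. With
$\delta>0$ such that $\delta e_2\in\Omega_v$, let
\[
  \theta^\pm=\varphi^+=|z|^2,\qquad \varphi^-=|x|^2+|v-\delta e_2|^2 .
\]
The plasma is neutral, and the weights are smooth and convex with minima in
$\Omega$. Let $f$ be the state for $B=0$ from the proof of
Theorem~\ref{thm:state}. Its characteristic field $A$ is bounded independently
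of $T$. So for small $T\le T_0$, the function $f^-(T)\ge0$ is nonzero and
supported in $\{v_1>0\}$.

\emph{Failure of the equation.} Let $B^*$ be a minimizer, which exists by
Theorem~\ref{thm:min}, and suppose that it solves \eqref{bvp} weakly. As $B^*$
is constant, $\alpha B^*+\cG(B^*)=0$ a.e.\ in $Q$. But $\cG(B^*)$ vanishes for
$x\in\Omega_x\setminus U_x$. Hence $B^*=0$ and $\cG(0)=0$.

On the other hand, the Lipschitz adjoint state satisfies
$\lambda=-\varphi+O(T-t)$ uniformly on $U$. Moreover,
$v\times\partial_v\varphi^+=0$ and
$e_3\cdot(v\times\partial_v\varphi^-)=-2\delta v_1$. Integrating by parts in
$v$, we find for almost every $t$ that
\begin{align*}
  \int_{\Omega_x}e_3\cdot\cG(0)(t,x)\dd x
  &=-\sum_\pm\mu^\pm\int_Uf^\pm(t)\,e_3\cdot(v\times\partial_v\varphi^\pm)\dd z
    +O(T-t)\\
  &=2\delta\mu^-\int_Uv_1f^-(T)\dd z+O(T-t).
\end{align*}
This is nonzero for $t$ close to $T$, which contradicts $\cG(0)=0$.
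\end{proof}

\end{document}
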